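# A CENTRAL LIMIT THEOREM WITH THE SHARP RANGE OF $k$ FOR POOLED REGENERATIVE SIMULATION UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrap input uncertainty quantification requires a steady-state mean to be estimated at many input parameters from one experiment. He, Song, and Feng (2023) pool regenerative cycles from the $k$ nearest of $n$ simulated parameters in $\mathbb R^d$, and state a central limit theorem (CLT) for $k=o(n^{2/(2+d)})$. We keep their experiment and weight the cycles by mixture likelihood ratios. Suppose that the input likelihood is computable and regular, and that the design density is bounded above and away from zero near the target. Let the centered cycle reward and the number of inputs per cycle have finite moments of orders $a\ge2$ and $b\ge1$, respectively. We prove a CLT at rate $\sqrt k$ for diverging $k=O(n^\gamma)$, where $\gamma=\min\{1,4b(1-1/a)/(2b+d)\}$. For a class of input families that includes the normal and exponential ones, this range is sharp. No procedure that chooses its simulation parameters sequentially, without knowing the target, converges faster than $n^{-\gamma/2}$ for all models with these moments.

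## 1 INTRODUCTION

A simulation driven by fitted input distributions inherits their estimation error. Input uncertainty quantification (IUQ) measures the effect of this error on the output. A common approach evaluates the performance measure at many bootstrapped input parameters and reports two empirical quantiles as a confidence interval (CI); see Barton, Lam, and Song (2022). Simulating separately at every bootstrapped parameter is expensive, so it is natural to share runs among parameters.

We study how much sharing is possible in regenerative simulation, where the performance measure is a ratio of two cycle means. He, Song, and Feng (2023), hereafter HSF, run $r$ cycles at each of $n$ parameters in $\mathbb R^d$ and pool the $k$ nearest neighbors (kNN) of a target. Their Theorem 1 is a CLT at rate $\sqrt{rk}$ for fixed $r$ and $k=o(n^{2/(2+d)})$. It assumes a third moment and twice differentiable moment functions. With two derivatives, classical kNN regression theory reaches $k=o(n^{4/(4+d)})$ (Mack 1981). HSF also combine kNN with likelihood ratios (LRs) and state a dimension-free mean squared error under an exponential family condition on the whole cycle. They leave open the exact effect of $k$ on the variance of that estimator, and the convergence of its quantiles. The journal version (He, Feng, and Song 2024) develops both estimators for general ratios, again using LRs to remove the dependence on dimension.

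LR pooling attains dimension-free rates in other nested simulation problems (Feng and Song 2020; Zhang et al. 2022). Feng and Song (2020) require a fixed number of inputs per run and note that this can exclude queues. Feng and Song (2019) construct sample path LRs for IUQ when that number is random.

In a regenerative cycle the number of inputs is random and typically unbounded. We show that its tail governs the effect of dimension. If the centered cycle reward has $a\ge2$ moments and the number of inputs has $b\ge1$ moments, define

$$\beta=b\Big(1-\frac1a\Big),\qquad \gamma=\min\Big\{1,\frac{4\beta}{2b+d}\Big\}.\tag{1}$$

For regular input likelihoods and designs (Assumptions 1–3), we obtain the following results.

- A kNN ratio estimator with mixture LR weights satisfies a CLT at rate $\sqrt{rk}$ for diverging $k=O(n^\gamma)$ (Theorem 1). This range contains that of HSF for all $a$, $b$ and $d$. It includes $k=n$ when $2/a+d/(2b)\le1$.
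- If the assumptions hold uniformly on a bounded bootstrap support and a density condition holds, the CI endpoints converge at the same rate, apart from bootstrap sampling error (Proposition 2).
- For input families such as the normal and exponential ones, the rate $n^{-\gamma/2}$ cannot be improved over the moment class by any diverging factor. This covers every estimator and every sequential choice of parameters made without knowledge of the target (Theorem 2).
- When $a>2$, the kNN LR estimator of HSF can fail to satisfy a CLT within our range (Proposition 3).

Like the kNN LR estimator, and unlike the plain kNN estimator, ours needs the input likelihood. We make no separate smoothness assumption on the output moments.

The weights themselves are known. They are the balance heuristic of Veach and Guibas (1995), studied by Owen and Zhou (2000) and used to recycle simulation output by Feng and Staum (2017). Our bound on them adapts the Laplace argument for Bayes mixtures (Clarke and Barron 1990). The lower bound uses random signs at many scales, a device familiar from nonparametric regression (Györfi et al. 2002, Chapter 3). To our knowledge, the exponent (1), the CLT up to it, and the matching lower bound are new.

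Section 2 sets up the problem and Section 3 defines the estimator. Section 4 contains the results and proofs. Section 5 applies them to two queues.

## 2 PROBLEM STATEMENT

Under parameter $\theta\in\Theta\subset\mathbb R^d$, the inputs $Z_1,Z_2,\ldots$ are independent and identically distributed (i.i.d.). They have a jointly measurable density $p(z|\theta)>0$ with respect to a $\sigma$-finite measure $\nu$. A cycle consumes $\mathbf Z=(Z_1,\ldots,Z_S)$, where $S\ge1$ is a stopping time that is almost surely finite under each $\theta$. It returns a reward $Y=Y(\mathbf Z)$ and a duration $A=A(\mathbf Z)>0$. The functions $S$, $Y$ and $A$ do not depend on $\theta$, and we call this triple the *model*. By the renewal reward theorem, the steady-state performance measure is

$$\eta(\theta)=\mathbb E_\theta[Y]/\mathbb E_\theta[A]$$

whenever these means are finite.

Let $\mu$ be the measure that equals $\nu^{\otimes s}$ on the completed cycles with $s$ inputs. With respect to $\mu$, a cycle has the probability density

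$$L_\theta(\mathbf z)=\prod_{\ell=1}^{S(\mathbf z)}p(z_\ell|\theta).$$

Given the real-world data, the bootstrap produces i.i.d. parameters $\tilde\theta_1,\ldots,\tilde\theta_{\tilde n}$ with support $\tilde\Theta$. Let $q_\alpha$ be the $\alpha$-quantile of $\eta(\tilde\theta_1)$. The ideal percentile CI is $[q_{\alpha/2},q_{1-\alpha/2}]$, and approximating it requires an estimate of every $\eta(\tilde\theta_i)$. As in HSF, the analysis is conditional on the real-world data.

## 3 PROPOSED ESTIMATOR

Draw i.i.d. simulation parameters $\boldsymbol\theta=(\theta_1,\ldots,\theta_n)$ from a density $f$ on $\Theta$. Run $r$ independent cycles at each, with $r$ fixed. This experiment is independent of the bootstrap parameters.

Fix a target $\tilde\theta$ and $1\le k\le n$. Let $\theta_{(i)}$ be the $i$th nearest simulation parameter to $\tilde\theta$, and let $\mathbf Z_{ij}$ be the $j$th cycle run there. Define

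$$\bar L_n=\frac1k\sum_{i=1}^kL_{\theta_{(i)}},\qquad W_n=\frac{L_{\tilde\theta}}{\bar L_n},\qquad \widehat H=\frac1{rk}\sum_{i=1}^k\sum_{j=1}^rH(\mathbf Z_{ij})W_n(\mathbf Z_{ij})$$

for any function $H$ of a cycle. The *kNN mixture ratio estimator* is

$$\widehat\eta_{mix}(\tilde\theta)=\widehat Y/\widehat A.\tag{2}$$

Replacing $W_n$ by $1$ gives the kNN estimator of HSF. Replacing it by $L_{\tilde\theta}/L_{\theta_{(i)}}$ gives their estimator $\widehat\eta_{kNNLR}$.

We measure cost in cycles. The denominators of the weights take $rk^2$ likelihood evaluations, and for $k=n$ they are shared by all targets.

Write $\tilde{\mathbb E}=\mathbb E_{\tilde\theta}$ and $\|H\|_a=(\tilde{\mathbb E}|H|^a)^{1/a}$. The operators $\mathbb E_\theta$ and $\tilde{\mathbb E}$ integrate over one cycle with $\boldsymbol\theta$ held fixed. For any nonnegative or $\tilde{\mathbb E}$-integrable $g$, which may depend on $\boldsymbol\theta$,

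$$\frac1k\sum_{i=1}^k\mathbb E_{\theta_{(i)}}[gW_n]=\int gW_n\bar L_n\,d\mu=\tilde{\mathbb E}[g].\tag{3}$$

In particular, $\widehat H$ is conditionally unbiased for $\tilde{\mathbb E}H$. The centered reward $D=Y-\eta(\tilde\theta)A$ satisfies

$$\tilde{\mathbb E}D=0,\qquad \widehat\eta_{mix}(\tilde\theta)-\eta(\tilde\theta)=\widehat D/\widehat A.\tag{4}$$

## 4 ASYMPTOTIC ANALYSIS

Section 4.1 proves the CLT and the quantile bound. Section 4.2 proves the lower bound, and Section 4.3 examines the kNN LR estimator. We begin with three assumptions at the target.

**Assumption 1** For some $\delta\in(0,1]$, the closed ball $B$ of radius $\delta$ about $\tilde\theta$ lies in $\Theta$, and $0<f_0\le f\le f_1<\infty$ on $B$.

**Assumption 2** For each $z$, $\log p(z|\cdot)$ is twice continuously differentiable on $B$. Its Hessian has operator norm at most $\Lambda(z)<\infty$ there.

**Assumption 3** We have $\tilde{\mathbb E}[|Y|+A]<\infty$. For some finite $a\ge2$ and $b\ge1$, the moments $\tilde{\mathbb E}|D|^a$, $\tilde{\mathbb E}S^b$ and $\tilde{\mathbb E}\Lambda(Z_1)^b$ are finite.

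For $b=1$, the condition on $\Lambda$ is a classical regularity condition for maximum likelihood, and the condition on $S$ says that a cycle uses finitely many inputs on average. In a canonical exponential family, $\Lambda$ can be taken constant.

Define
$$J(\mathbf z)=\delta^{-2}+\sum_{\ell=1}^{S(\mathbf z)}\Lambda(z_\ell)\ge1.$$
For a stopping time $S$, a real function $g$ and $b\ge1$, Theorem 1.5.2 of Gut (2009) states that

$$\tilde{\mathbb E}\Big|\sum_{\ell=1}^Sg(Z_\ell)\Big|^b\le C_b\,\tilde{\mathbb E}|g(Z_1)|^b\,\tilde{\mathbb E}S^b.\tag{5}$$

Hence $\tilde{\mathbb E}J^b<\infty$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. In Lemma 1 and Proposition 1 they depend only on $d,a,b,\delta,f_0,f_1$ and an upper bound for $\tilde{\mathbb E}J^b$.

### 4.1 Analysis on the kNN mixture ratio estimator

Within distance $J^{-1/2}$ of the target, half of the parameters give a cycle at least a fixed fraction of its likelihood at the target. The first lemma turns this into a bound on the weight.

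**Lemma 1** Suppose Assumptions 1 and 2 hold. There is a constant $C_0$ such that, for every fixed cycle $\mathbf z$ and all $1\le k\le n$,

$$\mathbb P\Big(W_n(\mathbf z)>C_0\max\Big\{1,\frac knJ(\mathbf z)^{d/2}\Big\}\Big)\le2e^{-ck}+e^{-cnJ(\mathbf z)^{-d/2}}.$$

*Proof.* Let $G$ be the gradient of $\theta\mapsto\log L_\theta(\mathbf z)$ at $\tilde\theta$. By Taylor's theorem,

$$\log L_{\tilde\theta+u}(\mathbf z)-\log L_{\tilde\theta}(\mathbf z)\ge u^\top G-J\|u\|^2/2,\qquad\|u\|\le\delta.$$

Let $V_d$ be the volume of the unit ball. Define $h$ by $nf_1V_dh^d=k/2$, and put $\rho=\min\{h,J^{-1/2}\}\le\delta$. Then $L_\theta(\mathbf z)\ge e^{-1/2}L_{\tilde\theta}(\mathbf z)$ on the half-ball $\{\tilde\theta+u:\|u\|\le\rho,\ u^\top G\ge0\}$.

The number of simulation parameters within distance $\rho$ of $\tilde\theta$ is binomial with mean at most $k/2$. By the Chernoff bound, it exceeds $k$ with probability at most $e^{-k/6}$. The number in the half-ball is binomial with mean at least

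$$m=\frac{nf_0V_d\rho^d}2=\min\Big\{\frac{f_0k}{4f_1},\ \frac{f_0V_d}2\,nJ^{-d/2}\Big\}.$$

It is below $m/2$ with probability at most $e^{-m/8}$.

Outside these two events, at least $m/2$ of the $k$ nearest neighbors lie in the half-ball. Then $W_n(\mathbf z)\le2e^{1/2}k/m$, which proves the claim. ∎

Set
$$\epsilon=k^{-1/2}+n^{-\gamma/2},\qquad\lambda=\frac2{2-\gamma}\in(1,2].$$
Rearranging this definition and the inequality $\gamma\le4\beta/(2b+d)$ gives

$$\lambda-1=\frac{\lambda\gamma}2,\qquad\frac\lambda a+\frac{(\lambda-1)d}{2b}\le1.\tag{6}$$

Our assumptions need not control the variance of $\widehat H$, so we work with the exponent $\lambda$.

**Proposition 1** Suppose Assumptions 1–3 hold. If $\|H\|_a\le1$, then for all $1\le k\le n$ and $x>0$,

$$\mathbb P\big(|\widehat H-\tilde{\mathbb E}H|\ge x\big)\le C\epsilon^\lambda(1+x^{-\lambda}).\tag{7}$$

Consequently, if $k\to\infty$, then $\widehat\eta_{mix}(\tilde\theta)-\eta(\tilde\theta)=O_{\mathbb P}(k^{-1/2}+n^{-\gamma/2})$.

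*Proof.* By (6) and Hölder's inequality,

$$n^{1-\lambda}\le\epsilon^\lambda,\qquad\tilde{\mathbb E}\big[(|H|+|H|^\lambda)J^{(\lambda-1)d/2}\big]\le C.\tag{8}$$

Write $H=H_1+H_2+H_3$, where

$$H_1=H\,\mathbb 1\{W_n\le C_0\},\qquad H_2=H\,\mathbb 1\{C_0<W_n\le C_0(k/n)J^{d/2}\}.$$

Let $U_l=\widehat H_l-\tilde{\mathbb E}H_l$. By (3), given $\boldsymbol\theta$, each $U_l$ is an average of $rk$ independent centered variables.

For the first term, (3) gives
$$\mathbb E[U_1^2|\boldsymbol\theta]\le(rk)^{-1}\tilde{\mathbb E}[H_1^2W_n]\le C_0/k.$$
Thus $\mathbb E|U_1|^\lambda\le C\epsilon^\lambda$.

For the second term we use the inequality of von Bahr and Esseen (1965): independent centered variables satisfy $\mathbb E|\sum X_i|^\lambda\le2\sum\mathbb E|X_i|^\lambda$ when $1\le\lambda\le2$. Centering increases a $\lambda$th moment by a factor of at most $4$. So (3) and (8) give

$$\mathbb E[|U_2|^\lambda|\boldsymbol\theta]\le8(rk)^{1-\lambda}\tilde{\mathbb E}[|H_2|^\lambda W_n^{\lambda-1}]\le Cn^{1-\lambda}\tilde{\mathbb E}[|H|^\lambda J^{(\lambda-1)d/2}]\le C\epsilon^\lambda.$$

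Finally, $H_3(\mathbf z)\ne0$ only on the event in Lemma 1. Use Tonelli's theorem, the bound $e^{-y}\le y^{1-\lambda}$ for $y>0$, and (8):

$$\mathbb E|U_3|\le2\,\mathbb E\big[\tilde{\mathbb E}|H_3|\big]\le2\,\tilde{\mathbb E}\big[|H|(2e^{-ck}+e^{-cnJ^{-d/2}})\big]\le C(k^{-1}+n^{1-\lambda})\le C\epsilon^\lambda.$$

Markov's inequality and $x^{-1}\le1+x^{-\lambda}$ now give (7).

For the last assertion, apply (7) to $\min\{A,t\}/t$. By (3), the estimator of the remainder $(A-t)^+$ has mean $\tilde{\mathbb E}(A-t)^+$, which vanishes as $t\to\infty$. Therefore

$$\widehat A\to\tilde{\mathbb E}A\quad\text{in probability}.\tag{9}$$

Also $\widehat D=O_{\mathbb P}(\epsilon)$ by (7), and (4) completes the proof. ∎

The choice $k=n$ thus attains the rate $n^{-\gamma/2}$ without knowledge of $a$ or $b$.

The limiting variance depends on the fraction $\kappa$ of parameters that are pooled. For $0<\kappa<1$, let $B_\kappa$ be a ball about $\tilde\theta$ with $f$-probability $\kappa$, and let $B_1=\mathbb R^d$. Let $F_\kappa$ be the law of $\theta_1$ given $\theta_1\in B_\kappa$, and let $F_0$ be the point mass at $\tilde\theta$. Define

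$$\bar L^{(\kappa)}=\int L_\theta\,F_\kappa(d\theta),\qquad W^{(\kappa)}=\frac{L_{\tilde\theta}}{\bar L^{(\kappa)}},\qquad v_\kappa(H)=\int\mathrm{Var}_\theta[HW^{(\kappa)}]\,F_\kappa(d\theta).$$

**Theorem 1** Suppose Assumptions 1–3 hold and $r$ is fixed. Let $k\to\infty$ with $k=O(n^\gamma)$ and $k/n\to\kappa\in[0,1]$. Then $v_\kappa(D)<\infty$ and

$$\sqrt{rk}\,\big(\widehat\eta_{mix}(\tilde\theta)-\eta(\tilde\theta)\big)\xrightarrow{\mathscr D}\mathscr N\Big(0,\frac{v_\kappa(D)}{(\tilde{\mathbb E}A)^2}\Big).$$

If $\kappa=0$, which is automatic when $\gamma<1$, then $v_\kappa(D)=\mathrm{Var}_{\tilde\theta}[Y-\eta(\tilde\theta)A]$.

*Proof. Step 1: convergence of the weights.* We claim that

$$\frac1k\sum_{i=1}^k\psi(\theta_{(i)})\to\int\psi\,dF_\kappa\quad\text{in probability}\tag{10}$$

if $\kappa=0$ and $\psi$ is continuous at $\tilde\theta$, or if $\kappa>0$ and $\psi$ is $f$-integrable.

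In the first case, $\|\theta_{(k)}-\tilde\theta\|\to0$ in probability by Assumption 1, and the claim follows. In the second case, the set of neighbors and the set of simulation parameters in $B_\kappa$ are nested, and they differ by $o_{\mathbb P}(n)$ points. For any $t$, the sum of $|\psi|$ over these points is at most
$$t\,o_{\mathbb P}(n)+\sum_{i=1}^n|\psi(\theta_i)|\mathbb 1\{|\psi(\theta_i)|>t\}.$$
Taking $t$ large shows that this sum is $o_{\mathbb P}(n)$. The law of large numbers for $\psi\mathbb 1_{B_\kappa}$ then gives (10).

Take $\psi(\theta)=L_\theta(\mathbf z)$. It is continuous at $\tilde\theta$, and it is $f$-integrable for $\mu$-almost every $\mathbf z$ by Tonelli's theorem. For such $\mathbf z$, $\bar L_n(\mathbf z)\to\bar L^{(\kappa)}(\mathbf z)$ in probability. Both functions are probability densities, so dominated convergence gives

$$\mathbb E\int|\bar L_n-\bar L^{(\kappa)}|\,d\mu=2\int\mathbb E(\bar L^{(\kappa)}-\bar L_n)^+\,d\mu\to0.\tag{11}$$

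Moreover, $W_n(\mathbf z)\to W^{(\kappa)}(\mathbf z)$ in probability. Lemma 1 therefore implies

$$W^{(\kappa)}\le C_0J^{d/2}\quad\mu\text{-almost everywhere}.\tag{12}$$

*Step 2: a truncated CLT.* Fix $t$, and put $D_t=D\,\mathbb 1\{|D|\le t,\ J\le t\}$ and $M=C_0t^{d/2}$. Define

$$\mathbb G_n(g)=\frac1{\sqrt{rk}}\sum_{i=1}^k\sum_{j=1}^r\big(g(\mathbf Z_{ij})-\mathbb E_{\theta_{(i)}}g\big).$$

By (3), $\sqrt{rk}(\widehat D_t-\tilde{\mathbb E}D_t)$ equals

$$\mathbb G_n(D_tW^{(\kappa)})+\mathbb G_n\big(D_t(\min\{W_n,M\}-W^{(\kappa)})\big)+\mathbb G_n\big(D_t(W_n-M)^+\big).\tag{13}$$

By (3) and Lemma 1, the third term has absolute mean at most $2t\sqrt{rk}\,(2e^{-ck}+e^{-cnt^{-d/2}})$. This tends to zero.

On $\{J\le t\}$ we have $W^{(\kappa)}\le M$ by (12), so

$$(\min\{W_n,M\}-W^{(\kappa)})^2\bar L_n\le M|W_n-W^{(\kappa)}|\bar L_n=MW^{(\kappa)}|\bar L^{(\kappa)}-\bar L_n|.$$

The second term of (13) thus has second moment at most $t^2M^2\,\mathbb E\int|\bar L_n-\bar L^{(\kappa)}|\,d\mu$. This tends to zero by (11).

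In the first term, $g=D_tW^{(\kappa)}$ is a fixed bounded function. The map $\theta\mapsto\mathrm{Var}_\theta[g]$ is bounded, and it is continuous at $\tilde\theta$ by Scheffé's lemma. By (10), the conditional variance of $\mathbb G_n(g)$ given $\boldsymbol\theta$ tends to $v_\kappa(D_t)$ in probability. The summands are conditionally independent and uniformly $O(k^{-1/2})$. Lindeberg's theorem, applied conditionally, and bounded convergence of the conditional characteristic functions yield

$$\sqrt{rk}(\widehat D_t-\tilde{\mathbb E}D_t)\xrightarrow{\mathscr D}\mathscr N(0,v_\kappa(D_t)).\tag{14}$$

*Step 3: removal of the truncation.* Let $H_t=D-D_t$, so that $\|H_t\|_a\to0$ as $t\to\infty$. Since $k=O(n^\gamma)$, the sequence $\sqrt{rk}\,\epsilon$ is bounded. Applying (7) to $H_t/\|H_t\|_a$ gives, for every $x>0$,

$$\limsup_{n\to\infty}\mathbb P\big(\sqrt{rk}\,|\widehat H_t-\tilde{\mathbb E}H_t|\ge x\big)\le C(\|H_t\|_a/x)^\lambda,\tag{15}$$

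with $C$ independent of $t$. If $\|H_t\|_a=0$, then $\widehat H_t=0$ almost surely and (15) is trivial.

The functional $v_\kappa^{1/2}$ is a seminorm with $v_\kappa(H)\le\tilde{\mathbb E}[H^2W^{(\kappa)}]$. We claim that $\tilde{\mathbb E}[D^2W^{(\kappa)}]<\infty$. For $\kappa=0$ this holds because $W^{(0)}=1$. If $\kappa>0$, then $\gamma=1$ and $\lambda=2$, and the claim follows from (8) and (12). Dominated convergence now gives $v_\kappa(D_t)\to v_\kappa(D)<\infty$.

Let $n\to\infty$ and then $t\to\infty$ in (14) and (15). This shows that $\sqrt{rk}\,\widehat D\xrightarrow{\mathscr D}\mathscr N(0,v_\kappa(D))$. Equations (4) and (9) finish the proof. ∎

For $\kappa=0$, the limit is that of the standard regenerative estimator with all $rk$ cycles run at the target. HSF print the factor $V_d^{-1}$ where we have $(\tilde{\mathbb E}A)^{-2}$. Their factor needs correction, because doubling both $Y$ and $A$ leaves the estimation error unchanged but quadruples the printed variance. Table 1 compares the ranges of $k$.

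**Table 1:** Ranges of diverging $k$ with a CLT at rate $\sqrt{rk}$.

| Result | Moments | Range |
|---|---|---|
| HSF, Theorem 1 (unweighted) | $a=3$, smooth moment functions | $o(n^{2/(2+d)})$ |
| Theorem 1 | $a=2,\ b=1$ | $O(n^{2/(2+d)})$ |
| Theorem 1 | $a=3,\ b=1$ | $O(n^{8/(6+3d)})$ |
| Theorem 1 | $a=b=2$ | $O(n^{4/(4+d)})$ |
| Theorem 1 | $a=b=3$ | $O(n^{\min\{1,8/(6+d)\}})$ |
| Theorem 1 | $2/a+d/(2b)\le1$ | up to $k=n$ |

We turn to the CI endpoints. Fix $\alpha\in(0,1)$. Let $\widehat\Phi$ be the empirical distribution function of $\widehat\eta_{mix}(\tilde\theta_i)$, $1\le i\le\tilde n$, and let $\widehat q_\alpha=\inf\{y:\widehat\Phi(y)\ge\alpha\}$.

**Assumption 4** (i) Assumptions 1–3 hold at every $\tilde\theta\in\tilde\Theta$ with the same $a,b,\delta,f_0,f_1$. The quantities $\tilde{\mathbb E}[|Y|^a+A^a+J^b]$ and $1/\tilde{\mathbb E}A$ are bounded on $\tilde\Theta$. (ii) The distribution function $\Phi$ of $\eta(\tilde\theta_1)$ has a bounded density $\phi$ that is positive and continuous at $q_\alpha$.

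Part (i) forces $\tilde\Theta$ to be bounded. Unlike Assumption 4 of HSF, this assumption places no condition on the densities of the estimation errors.

**Proposition 2** Suppose Assumption 4 holds and $k,\tilde n\to\infty$. Then
$$\widehat q_\alpha-q_\alpha=O_{\mathbb P}(k^{-1/2}+n^{-\gamma/2}+\tilde n^{-1/2}).$$

*Proof.* By (4), an error of size at least $x$ at $\tilde\theta$ requires $\widehat A<\tilde{\mathbb E}A/2$ or $|\widehat D|\ge x\tilde{\mathbb E}A/2$. By (7), its probability is at most $C\epsilon^\lambda(1+x^{-\lambda})$, uniformly on $\tilde\Theta$.

The indicators of $\widehat\eta_{mix}(\tilde\theta_i)\le y$ and $\eta(\tilde\theta_i)\le y$ can differ only if the error is at least $|\eta(\tilde\theta_i)-y|$. Since $\lambda>1$ and $\epsilon\le2$, this has probability at most

$$C\epsilon^\lambda+\|\phi\|_\infty\int_{\mathbb R}\min\{1,C\epsilon^\lambda|u|^{-\lambda}\}\,du\le C\epsilon.$$

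Adding the binomial sampling error gives $\mathbb E|\widehat\Phi(y)-\Phi(y)|\le C\epsilon'$ for all $y$, where $\epsilon'=\epsilon+\tilde n^{-1/2}$.

Fix $t>0$ and put $y_\pm=q_\alpha\pm t\epsilon'$. Eventually $\pm(\Phi(y_\pm)-\alpha)\ge\phi(q_\alpha)t\epsilon'/2$. The event $|\widehat q_\alpha-q_\alpha|>t\epsilon'$ requires $\widehat\Phi(y_+)<\alpha$ or $\widehat\Phi(y_-)\ge\alpha$. By Markov's inequality, its probability is at most $C/t$. ∎

### 4.2 Analysis on arbitrary estimators and designs

A *procedure* with budget $N$ runs $N$ cycles. It selects the parameter of each cycle from $\Theta$, using auxiliary randomness and all earlier observations, and then observes $(\mathbf Z,Y,A)$. At the end it returns a function $\widehat\eta_N(\cdot)$, jointly measurable in its argument, the observations and the auxiliary randomness. It may know $p$, $a$ and $b$.

This class contains (2) and both estimators of HSF under the design of Section 3, with $N=nr$. The target is not supplied in advance, which reflects the use of one experiment for many targets. Methods that intervene within a cycle, such as splitting, are outside the class.

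**Assumption 5** There is a compact set $K\subset\Theta$ of positive volume with the following properties.

(i) The measure $\nu$ is atomless, and there is a set $E$ with $0<\nu(E)<\infty$ such that $p$ is bounded on $E\times\Theta$ and bounded away from zero on $E\times K$.

(ii) There are a constant $M_0$ and statistics $T_s=T_s(Z_1,\ldots,Z_s)$ such that $\mathbb P_\theta(\|T_s-\theta\|\le M_0s^{-1/2})\ge1/2$ for all $s\ge1$ and $\theta\in K$.

For $\mathscr N(\theta,I_d)$ inputs, take $E$ to be the unit ball and $T_s$ the sample mean. For independent exponential coordinates with rate vector $\theta$, take $E=[1,2]^d$ and the reciprocal sample means. In both cases any compact $K\subset\Theta$ of positive volume will do.

The next two proofs use the following *test models*. Given positive integers $s_1,s_2,\ldots$, choose disjoint sets $E_j\subset E$ with $\nu(E_j)=2^{-j-1}s_j^{-b}\nu(E)$.

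- If $Z_1\in E_j$, the cycle has *level* $j$. Then $S=1+s_j$, $A=s_j^{b/a}$ and $Y=\pm A$, with a sign determined by the inputs.
- Otherwise the cycle has level $0$, with $S=A=1$ and $Y=0$.

For $j\ge1$, level $j$ has probability at most $C2^{-j}s_j^{-b}$ on $\Theta$ and at least $c2^{-j}s_j^{-b}$ on $K$. Every test model therefore satisfies

$$|Y|\le A,\qquad A\ge1,\qquad\sup_{\theta\in\Theta}\mathbb E_\theta[A^a+S^b]<\infty.\tag{16}$$

Since $|D|\le2A$, it meets the moment conditions on $Y$, $A$, $D$ and $S$ in Assumption 3 at every target.

**Theorem 2** Suppose Assumption 5 holds. Let $a\ge2$ and $b\ge1$, and let $R_N>0$ satisfy $\limsup_N R_NN^{-\gamma/2}=\infty$. For every procedure there are a model satisfying (16) and budgets $N_1<N_2<\cdots$ such that, for Lebesgue-almost every $\tilde\theta\in K$,

$$R_{N_j}\,|\widehat\eta_{N_j}(\tilde\theta)-\eta(\tilde\theta)|\to\infty\quad\text{in probability}.$$

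*Proof. Step 1: a random model.* Choose increasing $N_j$ with $R_{N_j}\ge16^jN_j^{\gamma/2}$. Set

$$(s_j,M_j)=\begin{cases}(\lceil N_j^{2/(2b+d)}\rceil,\ 4^j),&\gamma<1,\\(1,\ 4^jN_j),&\gamma=1.\end{cases}$$

In both cases,

$$M_j\ge4^j,\qquad N_js_j^{-b-d/2}\le4^{-j}M_j,\qquad s_j^{-\beta}M_j^{-1/2}\ge c\,2^{-j}N_j^{-\gamma/2}.\tag{17}$$

Divide $E_j$ into sets $E_{j,1},\ldots,E_{j,M_j}$ of equal $\nu$-measure. For each $j$, tile $\mathbb R^d$ by half-open cubes $Q$ of side $s_j^{-1/2}$. Let $\sigma=(\sigma_{j,i,Q})$ be independent uniform signs. Complete the test model by setting

$$Y=\sigma_{j,i,Q}A\quad\text{if }Z_1\in E_{j,i}\text{ and }T_{s_j}(Z_2,\ldots,Z_{s_j+1})\in Q.$$

Then $\eta(\theta)=\sum_{j,i,Q}\sigma_{j,i,Q}\,w_{j,i,Q}(\theta)$, where

$$w_{j,i,Q}(\theta)=\frac{s_j^{b/a}\,\mathbb P_\theta(Z_1\in E_{j,i})\,\mathbb P_\theta(T_{s_j}\in Q)}{\mathbb E_\theta A}.$$

These coefficients are nonnegative, sum to at most one, and do not depend on $\sigma$.

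For $\theta\in K$, the ball of radius $M_0s_j^{-1/2}$ about $\theta$ meets at most $(2M_0+2)^d$ cubes. One of them contains $T_{s_j}$ with probability at least $(2M_0+2)^{-d}/2$. Let $Q_j(\theta)$ be the first such cube in a fixed enumeration. Then

$$w_{j,i,Q_j(\theta)}(\theta)\ge\Delta_j:=c\,2^{-j}s_j^{-\beta}/M_j,\qquad1\le i\le M_j.\tag{18}$$

For each cube $Q$, the set $\{\theta\in K:Q_j(\theta)=Q\}$ lies within distance $M_0s_j^{-1/2}$ of $Q$. Its volume is therefore at most $Cs_j^{-d/2}$.

*Step 2: most relevant signs remain hidden.* Let $\tilde\theta$ be uniform on $K$ and independent of everything else, and run the procedure with budget $N_j$. Call the $M_j$ signs $\sigma_{j,i,Q_j(\tilde\theta)}$ *relevant*.

A cycle reveals at most one sign. Given the past, it has level $j$ with probability at most $Cs_j^{-b}$. Since $\tilde\theta$ is independent of the experiment, the cube of a level-$j$ cycle equals $Q_j(\tilde\theta)$ with probability at most $Cs_j^{-d/2}$. By (17), the expected number of relevant signs revealed is at most $C4^{-j}M_j$. Hence, with probability at least $1-C4^{-j}$, at least $M_j/2$ relevant signs remain hidden.

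Given the observations, the auxiliary randomness and $\tilde\theta$, the hidden signs are still independent and uniform. This follows by induction on the cycles. Given the past, the next parameter and inputs are independent of the hidden signs, and those inputs determine which sign is read.

*Step 3: the hidden signs force an error.* We use the Littlewood–Offord inequality of Erdős (1945). If $w_1,\ldots,w_m\ge\Delta$, then the sum $\sum_i\pm w_i$ with independent uniform signs falls in any given open interval of length $2\Delta$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.

Condition further on all signs except the hidden relevant ones. The estimation error is then a constant minus such a sum, with coefficients bounded below by (18). Put $x_j=2^{-j}\Delta_j\sqrt{M_j}$. A closed interval of length $2x_j$ is covered by at most $x_j/\Delta_j+1$ open intervals of length $2\Delta_j$. Therefore

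$$\mathbb P\big(|\widehat\eta_{N_j}(\tilde\theta)-\eta(\tilde\theta)|\le x_j\big)\le C4^{-j}+(2^{-j}\sqrt{M_j}+1)\sqrt{2/M_j}\le C2^{-j}.$$

These probabilities are summable. By Tonelli's theorem, their conditional versions given $(\sigma,\tilde\theta)$ tend to zero for almost every $(\sigma,\tilde\theta)$. By Fubini's theorem, we can fix one $\sigma$ for which they tend to zero at almost every $\tilde\theta\in K$. Finally, (17) gives $x_j\ge c\,8^{-j}N_j^{-\gamma/2}$, so $R_{N_j}x_j\ge c\,2^j\to\infty$. ∎

Apply Theorem 2 with $R_{nr}=\sqrt{rk}$, and $R_N=1$ at other budgets. If $k/n^\gamma$ is unbounded, then for any estimator there is a single model in the moment class whose normalized error fails to be tight at almost every target in $K$. The condition $k=O(n^\gamma)$ in Theorem 1 is thus sharp for input families that also satisfy Assumption 5. This concerns the estimation of $\eta(\tilde\theta)$; we do not claim that the quantile rate in Proposition 2 is optimal.

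### 4.3 Analysis on the kNN LR ratio estimator

We now show that Theorem 1 fails with the LR weights of HSF. Define $\gamma_0=4\beta/(4\beta+d)$. If $a>2$, then $4\beta>2b$, and so $\gamma_0<\gamma$.

**Proposition 3** Let the inputs be $\mathscr N(\theta,I_d)$, let $f$ be uniform on the closed unit ball $\Theta$, and let $\tilde\theta=0$. Fix $a\ge2$, $b\ge1$ and $\zeta\in(\gamma_0,1]$, and take $k=\lfloor n^\zeta\rfloor$. There is a model satisfying Assumptions 1–3 and (16) such that, along a subsequence of $n$,

$$n^{\gamma_0/2}\big(\widehat\eta_{kNNLR}(0)-\eta(0)\big)\to-\infty\quad\text{in probability}.$$

*Proof.* Since $\zeta>\gamma_0$, we can choose $\tau'$ and $\tau$ with
$$2(1-\zeta)/d<\tau'<\tau<2/(4\beta+d).$$
Put $s_0=0$. Recursively choose increasing $n_j$ with $2^je^{s_{j-1}}\le\log n_j$, and set $s_j=\lceil n_j^\tau\rceil$. Take the test model in which $E$ is the unit ball and all signs are positive. Then $0<\eta(0)<1$ and $|D|\le A$. On positive levels, $D=(1-\eta(0))A$.

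Let $n=n_j$. Write $\check H$ for the average of $HL_0/L_{\theta_{(i)}}$ over the $rk$ pooled cycles. Split $D=D'+D''$, where $D''\ge0$ is the restriction of $D$ to levels $j$ and above. Then

$$m_j:=\tilde{\mathbb E}D''=-\tilde{\mathbb E}D'\ge c\,2^{-j}s_j^{-\beta}\ge c\,n^{-\tau\beta}/\log n.\tag{19}$$

Note that $\tau\beta<\gamma_0/2<\zeta/2$.

For one normal input, the ratio $p(Z|0)/p(Z|\theta)$ has second moment $e^{\|\theta\|^2}$ under $\theta$, and its square root has mean $e^{-\|\theta\|^2/8}$. Summing over levels and using $2b/a\le b$, we obtain for $\|\theta\|\le1$

$$\mathbb E_\theta[(D'L_0/L_\theta)^2]\le Ce^{s_{j-1}}\le C\log n,\qquad\mathbb E_\theta[(D''L_0/L_\theta)^{1/2}]\le Ce^{-s_j\|\theta\|^2/8}.\tag{20}$$

The average $\check D'$ is conditionally unbiased. The first bound in (20) and (19) therefore give
$$\check D'=-m_j+O_{\mathbb P}\big(\sqrt{(\log n)/k}\big)=-m_j(1+o_{\mathbb P}(1)).$$

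Put $h=n^{-\tau'/2}$. Parameters with $\|\theta\|\le h$ contribute to $\check D''$ an amount with mean at most $m_jnh^d/k=o(m_j)$. Let $V$ be the contribution of the remaining parameters. Subadditivity of the square root and the second bound in (20) give

$$\mathbb EV^{1/2}\le C\sqrt{rk}\,\exp(-n^{\tau-\tau'}/8)=o(m_j^{1/2}).$$

Hence $\check D''=o_{\mathbb P}(m_j)$, and $\check D/m_j\to-1$ in probability.

The estimation error equals $\check D/\check A$. The denominator is positive with mean $\tilde{\mathbb E}A$, so it is $O_{\mathbb P}(1)$. Since $n^{\gamma_0/2}m_j\to\infty$ by (19), the result follows. ∎

Thus a dimension-free error bound for $\widehat\eta_{kNNLR}$ cannot follow from finitely many cycle moments alone. Lemma 4 of HSF rests on a different hypothesis: the likelihood of a whole cycle is a canonical exponential family in $\theta$, with a log-partition term that does not depend on the cycle. In our example that term is $S\|\theta\|^2/2$.

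## 5 QUEUEING EXAMPLES

We check the assumptions analytically for two queues, taking any design that satisfies Assumption 1. In both, a cycle begins with an arrival to an empty system. The input $Z_\ell$ consists of the $\ell$th arrival's service requirement and the following interarrival time.

The first is the $M/M/1/10$ queue used by HSF, with $d=2$ and the mean number in system as the performance measure. The Hessian of the log-density is locally bounded, uniformly in the input. The number of customers seen by arrivals forms a finite irreducible Markov chain, so $S$ has all moments. By (5), so does $A$, and $0\le Y\le10A$. We may therefore take $\gamma=1$. Theorem 1 with $k=n$ gives a CLT with normalization of order $n^{1/2}$, whereas the normalization in Theorem 1 of HSF is $o(n^{1/4})$.

The second is an $M/G/1$ queue whose service time exceeds $x$ with probability $(1+x/\varsigma)^{-\xi}$. The parameter consists of the arrival rate, $\varsigma$ and $\xi$, so $d=3$. Let $\Theta$ lie in the stability region. Let the reward rate be bounded, as it is for the probability that the queue exceeds a given length. The Hessian is again locally bounded, uniformly in the input.

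Here $S$ is a first passage time of a random walk with positive drift. For $b\ge1$, such a time has a finite $b$th moment when the negative part of the increment does (Gut 2009, Theorem 3.3.1). Together with (5), this permits any $a=b\in[2,\tilde\xi)$, where $\tilde\xi$ is the tail index at the target. If $\tilde\xi>3$, Theorem 1 allows $k=O(n^{8/9})$, compared with $o(n^{2/5})$ in HSF and $o(n^{4/7})$ in classical kNN theory. If $\tilde\xi>7/2$, it allows $k=n$, although the service time has no exponential moment.
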